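# The Capacity Cost of Not Knowing a Drifting Wireless Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean link rates in a mobile network are unknown and never settle. This paper determines the fraction of capacity that a scheduler must give up when these rates drift by $\nu$ per slot and the traffic is feasible over windows of $W$ slots. Schedulers built on bandit learning need a slack of order $\nu^{1/3}$ for their guarantees. We show that the true loss can be much smaller, and we find it for every interference model. When the conflict graph has an edge but no induced four-vertex path, the loss is $\Theta(\min\{W\nu,\nu^{1/3}\})$. For every other model with interference, it is $\nu^{2/3}+\min\{W\nu,\nu^{1/3}\}$ up to logarithmic factors. For a fixed window, the only possible exponents are therefore $1$ and $2/3$. The policies that attain them observe only arrivals and queue lengths. The lower bounds hold even if all past channel states are revealed.

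## 1 Introduction

Max-Weight scheduling [1] remains stable under arbitrary channel variation, provided that it knows the current service rates [2, 3]. In practice these rates have to be inferred from past transmissions. Stahlbuhk, Shrader and Modiano [4] showed that this costs no throughput in a stationary network. Nguyen and Modiano [5] reached the same conclusion, through their MW-UCB algorithm, when the total variation of the mean rates is sublinear in time. A channel that keeps moving at any positive speed $\nu$, however, has linear variation. We ask how much capacity is lost in that case.

Existing approaches place a bandit algorithm inside Max-Weight and pay for its regret with traffic slack. At drift speed $\nu$, the regret bound of [5, Lemma 2] is at least of order $\nu^{1/3}$ per slot, and no bandit algorithm improves on that order [6]. The guarantee of Yang, Srikant and Ying [7, Theorem 1] for multi-server systems also needs a slack of at least the cube root of the one-slot change. The adversarial methods of [8, 9] instead assume a slowly varying reference schedule. It is known that some stationary systems can be stabilized without estimating their rates [10], which suggests that bandit regret may be the wrong measure of difficulty.

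We show that it is, and we identify the right one. Our contributions are the following.

- We determine the capacity loss for every interference model, jointly in $\nu$ and $W$ (Theorem 1). For fixed $W$, a line of three links under node-exclusive interference loses $\Theta(\nu)$, while a line of four links loses $\nu^{2/3}$ up to logarithms.
- We give a policy, MW-Mix, for general interference (Theorem 3). Its Lyapunov drift is controlled by a logarithmic-loss regret, which is quadratic in the tracking error where bandit regret is linear. A second policy, Tree-Copy, attains the linear rate on cographs (Theorem 4).
- We prove matching lower bounds (Theorem 5). We also show that no assumption on channel variation is needed if the traffic changes slowly and is feasible in each slot (Theorem 2).

Several tools are borrowed. Section 4.1 uses proportional fairness [11]. MW-Mix uses likelihood-ratio mixtures [12] and the fixed-share update [13]. The exponent $2/3$ is known for dynamic regret with curved losses [14], and Lemma 5 is a one-dimensional form of arguments based on fixed share [15] and unbiased random comparators [16]. The new ingredients are the reduction from queue stability to such a loss, the cograph policy, the $\nu^{2/3}$ lower bound and the classification.

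Section 2 gives the model and Section 3 states the main theorem. Section 4 presents the policies, Section 5 proves the lower bounds, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Preliminaries and Problem Formulation

### 2.1 Network Model

We use the single-hop model of [5]. There is a set $E$ of $n$ links and a set $\mathcal M\subseteq\{0,1\}^E$ of admissible schedules. Each link can be activated alone, and switching links off preserves admissibility. Hence $\mathcal P=\operatorname{conv}\mathcal M$ is closed downward in $\mathbb R_+^E$ and contains $\mathbf 1/n$.

In slot $t$, link $e$ has arrivals $a_e(t)\in[0,1]$ and service capacity $\theta_e(t)\in[0,1]$, with means $\lambda_e(t)$ and $\mu_e(t)$. The pairs $(\mathbf a(t),\boldsymbol\theta(t))$ are independent across slots. We assume $\mu_e(t)\ge\mu_0$ for a known $\mu_0\in(0,1/4]$. An *instance* is a choice of all these distributions. Queues start empty, and under schedule $\mathbf x(t)\in\mathcal M$ they evolve as

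$$Q_e(t+1)=\big(Q_e(t)+a_e(t)-b_e(t)\big)^+,\qquad b_e(t)=x_e(t)\theta_e(t).$$

### 2.2 Notations

Constants $c,C,\nu_0>0$ depend only on $n$ and $\mu_0$. We write $s^-=(-s)^+$, and $\mathbf x[F]=\sum_{e\in F}x_e$ for $F\subseteq E$.

For a window length $W$, let $I_j=\{jW,\dots,(j+1)W-1\}$, $\mathbf q(j)=\mathbf Q(jW)$ and $A_e(j)=\sum_{t\in I_j}a_e(t)$. The averages of $\lambda_e$ and $\mu_e$ over $I_j$ are $\bar\lambda_e(j)$ and $\bar\mu_e(j)$. The history before slot $jW$ is $\mathcal F_j$.

### 2.3 Policy Space and Problem Statement

An *admissible* policy chooses $\mathbf x(t)$ from past arrivals, past effective services, past decisions and private randomness. An *idealized* policy also knows the current means. Our problem is to measure the gap between the loads that the two classes can stabilize.

## 3 Notion of Capacity Loss for Drifting Networks with Unknown Statistics

### 3.1 Assumption on Non-Stationary Dynamics

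Let $\gamma(t_1,t_2)=\sum_{t=t_1+1}^{t_2}\|\boldsymbol\mu(t)-\boldsymbol\mu(t-1)\|_\infty$.

**Assumption 1 (Drift speed $\nu$).** For some finite $\Gamma\ge0$, we have $\gamma(t_1,t_2)\le\nu(t_2-t_1)+\Gamma$ for all $t_1<t_2$.

The constant $\Gamma$ allows abrupt changes and is unknown to the policy. The sublinear-variation assumption of [5] implies Assumption 1 for every $\nu>0$. The arrival rates may vary arbitrarily fast.

### 3.2 Performance Metrics

Let $Q_T=\mathbb E\|\mathbf Q(T)\|_1$ and $\overline Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}Q_t$. The network is *strongly stable* if $\overline Q<\infty$. Since $|Q_{t+1}-Q_t|\le n$, this implies *mean rate stability*, $Q_T=o(T)$.

**Definition 1 (Window-based region [5]).** An instance lies in $\mathcal C(W,\varepsilon)$ if there are reference allocations $\mathbf y(t)\in\mathcal P$ with

$$\sum_{t\in I_j}\lambda_e(t)\le(1-\varepsilon)\sum_{t\in I_j}\mu_e(t)y_e(t)\qquad\text{for all }e,j.$$

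An idealized policy strongly stabilizes $\mathcal C(W,\varepsilon)$ for every $\varepsilon>0$, whatever the drift (Appendix B). The following quantity is therefore the cost of not knowing the statistics.

**Definition 2 (Capacity loss).** $\varepsilon^*(\nu,W)$ is the infimum of all $\varepsilon\in(0,1]$ for which a single admissible policy strongly stabilizes every instance in $\mathcal C(W,\varepsilon)$ with drift speed $\nu$.

Throughout, we put

$$\zeta=\varepsilon\mu_0/n,\qquad\gamma_j=\gamma\big(jW,(j+2)W\big).$$

The next two lemmas, proved in Appendix A, underlie our stability proofs.

**Lemma 1.** *For an instance in $\mathcal C(W,\varepsilon)$ with $\varepsilon\in[0,1]$, we have $\|\bar{\boldsymbol\mu}(j+1)-\bar{\boldsymbol\mu}(j)\|_\infty\le\gamma_j$, and there is a deterministic $\mathbf y^j\in\mathcal P$ with*

$$\frac{\bar\lambda_e(j)}{\bar\mu_e(j)}+\frac\varepsilon n\le\Big(1+\frac{\gamma_j}{\mu_0}\Big)y^j_e\qquad\text{for all }e.\tag{1}$$

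*Moreover, under any policy,*

$$\tfrac12\|\mathbf q(j+1)\|_2^2-\tfrac12\|\mathbf q(j)\|_2^2\le\frac{nW^2}2+\sum_eq_e(j)\sum_{t\in I_j}\big(a_e(t)-b_e(t)\big).\tag{2}$$

**Lemma 2.** *Let $D,K,U_0\ge0$ be constants and $U_j=U_0+\mathbb E\|\mathbf q(j)\|_1$. Suppose that integrable random variables $\Phi_j\ge0$ satisfy*

$$\mathbb E[\Phi_{j+1}-\Phi_j]\le WD-\big(W\zeta/2-K\gamma_j\big)U_j\qquad\text{for all }j.$$

*Under Assumption 1, if $\zeta>0$ and $\zeta\ge8K\nu$, then $\overline Q\le4(D+2nK\Gamma)/\zeta+nW$.*

### 3.3 Characterization of the Capacity Loss

**Definition 3 (Cograph model).** $\mathcal M$ is a *cograph model* if it is the family of independent sets of a graph on $E$ with no induced path on four vertices.

**Theorem 1.** *Let $0<\nu\le\nu_0$ and $W\ge1$. Put $\omega=\min\{W\nu,\nu^{1/3}\}$ and $\ell=\ln(1/\nu)$.*

1. *If $\mathcal M=\{0,1\}^E$, then $\varepsilon^*(\nu,W)=0$.*
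2. *If $\mathcal M$ is any other cograph model, then $c\,\omega\le\varepsilon^*(\nu,W)\le C\,\omega$.*
3. *If $\mathcal M$ is not a cograph model, then*

$$c\big(\omega+(\nu/\ell)^{2/3}\big)\le\varepsilon^*(\nu,W)\le C\big(\omega+(\nu\ell)^{2/3}\big).$$

*Proof.* In case 1, activate all links and apply (2) and Lemma 2 with $K=0$. The other upper bounds follow by taking the better of Lemma 3 below and Theorem 4 (case 2) or Theorem 3 (case 3). A bound exceeding $1$ is trivial, because $\mathcal C(W,1)$ has no traffic. The lower bounds are Theorem 5. ∎

Case 2 includes a single collision domain and the $2\times2$ switch. Under node-exclusive interference, case 3 includes every network that contains a path of four links, such as the grid simulated in [5].

### 3.4 Connection to Bandit-Based Scheduling

The bandit approach gives the following bound. It is essentially the argument of [5] with the restarts of [6], and Appendix B proves it for completeness.

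**Lemma 3.** *For every $\mathcal M$ and $W$, we have $\varepsilon^*(\nu,W)\le C\nu^{1/3}$.*

By Theorem 1, this is the correct order only for windows of length $\Omega(\nu^{-2/3})$.

## 4 Scheduling with Drifting and Unknown Channel Statistics

### 4.1 A Simpler Setting: Slow Traffic and Arbitrary Channels

Feasible traffic carries information about the channel, because a heavily loaded link cannot be both poor and short of reference airtime. Our first result shows that this makes errors count only to second order.

Let $\hat\lambda_e(t)$ be the average of $a_e$ over the previous $L=\lceil8/\zeta\rceil$ slots. In each slot $t\ge L$, activate a random schedule whose mean is

$$\mathbf z(t)\in\arg\max_{\mathbf z\in\mathcal P}\sum_{e:\,Q_e(t)>0}Q_e(t)\big(\hat\lambda_e(t)+\zeta\big)\ln z_e .$$

**Theorem 2.** *Let $\varepsilon>0$. Consider an instance in $\mathcal C(1,\varepsilon)$ with $|\sqrt{\lambda_e(t+1)}-\sqrt{\lambda_e(t)}|\le\nu$ for all $e,t$, and with arbitrary variation of $\boldsymbol\mu(t)$. If $\varepsilon\ge9n\nu^{2/3}/\mu_0$, this policy achieves $\overline Q\le17n^2/(\mu_0\varepsilon)$.*

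*Proof.* Fix $t\ge L$ and put $\alpha_e=\lambda_e+\zeta$ and $\hat\alpha_e=\hat\lambda_e+\zeta$. Sums run over links with $Q_e>0$. The vector $(\alpha_e/\mu_e)_e$ is at most $(1-\varepsilon)\mathbf y(t)+\varepsilon\mathbf 1/n$, so it lies in $\mathcal P$. First-order optimality of $\mathbf z$ gives $\sum_eQ_e\hat\alpha_e\big(1-\alpha_e/(\mu_ez_e)\big)\ge0$. Adding this quantity and applying the AM–GM inequality,

$$\sum_eQ_e(\alpha_e-\mu_ez_e)\le\sum_eQ_e\Big(\alpha_e+\hat\alpha_e-\mu_ez_e-\frac{\alpha_e\hat\alpha_e}{\mu_ez_e}\Big)\le\sum_eQ_e\big(\sqrt{\alpha_e}-\sqrt{\hat\alpha_e}\big)^2 .$$

The last square is at most $h_e=\big(\lambda_e^{1/2}-\hat\lambda_e^{1/2}\big)^2$.

Let $\lambda'_e=\mathbb E\hat\lambda_e$. Then $|\sqrt{\lambda'_e}-\sqrt{\lambda_e}|\le\nu L$. Since $\operatorname{Var}\hat\lambda_e\le\lambda'_e/L$, we also have $\mathbb E(\hat\lambda_e^{1/2}-\sqrt{\lambda'_e})^2\le1/L$. The hypothesis and $L\le9/\zeta$ give $\nu^2L^3\le1$, so $\mathbb Eh_e\le4/L\le\zeta/2$.

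The variable $Q_e(t-L)$ is independent of $h_e$ and within $L$ of $Q_e(t)$. Hence $\mathbb E[Q_e(t)h_e]\le(\mathbb EQ_e(t)+2L)\cdot4/L$. By (2), the expected increment of $\frac12\|\mathbf Q\|_2^2$ is at most $17n/2-\zeta Q_t/2$. Summing over $t$ completes the proof. ∎

In particular, constant arrival rates that are feasible in every slot incur no capacity loss on any channel. When the traffic varies quickly, however, there is no arrival rate to estimate. The next policy keeps the second-order behavior by mixing over hypotheses about the channel.

### 4.2 The MW-Mix Algorithm

Each link maintains a distribution over candidate rates $m$. After $A$ arrivals and $X$ slots of allocated airtime, the weight of $m$ is multiplied by the Poisson kernel $m^Ae^{-mX}$. The kernel uses the packets that *arrived*, not the packets that were delivered.

> **Algorithm 1: MW-Mix** (inputs $W$ and an integer $N\ge2$)
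>
> Let $\mathcal G$ consist of $N+1$ equally spaced points from $\mu_0$ to $1$. Start with $p_{e,0}$ uniform on $\mathcal G$ and $\mathbf z(-1)=\mathbf 0$. For $j=0,1,\dots$:
>
> 1. In each slot of $I_j$, activate a random schedule with mean $\mathbf z(j-1)$.
> 2. At the end of $I_j$, define $Z_{e,j}(z)=\sum_{m\in\mathcal G}p_{e,j}(m)\,m^{A_e(j)}e^{-Wmz}$.
> 3. Choose $\mathbf z(j)\in\arg\min_{\mathbf z\in\mathcal P}\sum_eq_e(j)\ln Z_{e,j}(z_e)$.
> 4. For each $e$ and $m\in\mathcal G$, set
> $$p_{e,j+1}(m)=\Big(1-\frac1{N^2}\Big)\frac{p_{e,j}(m)\,m^{A_e(j)}e^{-Wmz_e(j)}}{Z_{e,j}(z_e(j))}+\frac1{N^2(N+1)}.$$

Step 3 is a convex program. Its optimality condition says that $\mathbf z(j)$ is a mixture of Max-Weight schedules for the weights $q_e(j)\hat m_e$, where $\hat m_e$ is the mean of the reweighted distribution in Step 4. The queue weights are read at the *start* of $I_j$, so they are independent of $\mathbf A(j)$.

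### 4.3 Stability Results for General Interference

**Theorem 3.** *Let $\varepsilon\in(0,1]$, $N=\lceil1/(\mu_0\sqrt\zeta)\rceil$ and $K=2W/\mu_0+6N\ln N$. Under Assumption 1, if $\zeta\ge8K\nu$, then on every instance in $\mathcal C(W,\varepsilon)$ MW-Mix achieves*

$$\overline Q\le\frac{8n^2\,(W+2\ln N+K\Gamma)}{\mu_0\,\varepsilon}+nW.$$

*For $0<\nu\le(\mu_0/2)^{3/2}$, the condition holds whenever*

$$\varepsilon\ge\frac{34n}{\mu_0^2}\max\Big\{W\nu,\ \big(\nu\ln\tfrac1\nu\big)^{2/3}\Big\}.\tag{3}$$

*Proof.* Define

$$Y_e(j)=\ln Z_{e,j}(z_e(j))-A_e(j)\ln\bar\mu_e(j).$$

We use two lemmas, valid for all $N\ge2$ and $\varepsilon\in[0,1]$ and proved in Appendix C. The first relates $Y_e(j)$ to the arrivals.

**Lemma 4.** *We have*

$$\mathbb E\Big[\sum_eq_e(j)Y_e(j)\,\Big|\,\mathcal F_j\Big]\le-W\sum_eq_e(j)\Big(\bar\lambda_e(j)+\zeta-\frac{\gamma_j}{\mu_0}\Big).$$

The second relates $Y_e(j)$ to the service, up to a bounded potential.

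**Lemma 5.** *There are $\mathcal F_j$-measurable $\Psi_e(j)\in[0,4\ln N]$ such that, on every sample path,*

$$\Psi_e(j+1)-\Psi_e(j)\le W\bar\mu_e(j)z_e(j)+Y_e(j)+\frac W{4\mu_0^2N^2}+6N(\ln N)\gamma_j.$$

The allocation $\mathbf z(j)$ is used one window late. To account for this, set

$$R_e(j)=\Psi_e(j)+W\big(1-\bar\mu_e(j)z_e(j-1)\big),\qquad\Phi_j=\tfrac12\|\mathbf q(j)\|_2^2+\sum_eq_e(j)R_e(j).$$

We have $0\le R_e\le W+4\ln N$ and $|q_e(j+1)-q_e(j)|\le W$. With $D=2n(W+2\ln N)$, inequality (2) gives

$$\Phi_{j+1}-\Phi_j\le WD+\sum_eq_e(j)\Big[\sum_{t\in I_j}\big(a_e(t)-b_e(t)\big)+R_e(j+1)-R_e(j)\Big].$$

Given $\mathcal F_j$, the inner sum has mean $W\bar\lambda_e(j)-W\bar\mu_e(j)z_e(j-1)$. After replacing the sum by this mean, the bracket becomes

$$W\bar\lambda_e(j)+\Psi_e(j+1)-\Psi_e(j)-W\bar\mu_e(j+1)z_e(j).$$

By Lemmas 1 and 5, this is at most

$$W\bar\lambda_e(j)+Y_e(j)+\frac W{4\mu_0^2N^2}+(W+6N\ln N)\gamma_j.$$

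Lemma 4 cancels the arrival term, leaving

$$\mathbb E[\Phi_{j+1}-\Phi_j]\le WD-\Big(W\zeta-\frac W{4\mu_0^2N^2}-K\gamma_j\Big)\mathbb E\|\mathbf q(j)\|_1.\tag{4}$$

Our choice of $N$ gives $1/(4\mu_0^2N^2)\le\zeta/4$, so Lemma 2 yields the backlog bound.

Finally, suppose (3) holds. Then $\zeta\ge\nu^{2/3}$, so $N\le2/(\mu_0\sqrt\zeta)\le1/\nu$. It follows that

$$8K\nu\le\frac{16W\nu}{\mu_0}+\frac{96\,\nu\ln(1/\nu)}{\mu_0\sqrt\zeta}.$$

By (3) and $192^{2/3}<34$, each term is at most $\zeta/2$. ∎

The same inequality controls the backlog at critical load.

**Corollary 1.** *Fix $W$, and let $T$ be a multiple of $W$. Consider an instance in $\mathcal C(W,0)$ with $\gamma(0,T+W)\le V$, where $1\le V\le T$. Then MW-Mix with $N=1+\lceil(T/V)^{1/3}\rceil$ achieves*

$$Q_T=O\big(\sqrt{T\ln T}+T^{1/3}V^{2/3}\ln T\big).$$

*Proof.* Let $U=\max_{j\le T/W}\mathbb E\|\mathbf q(j)\|_1$. Summing (4) with $\zeta=0$ up to the maximizing index gives $U^2/(2n)\le DT+U\big(T/(4\mu_0^2N^2)+2KV\big)$. Solving for $U$ gives the claim. ∎

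For comparison, the minimax bandit regret is of order $T^{2/3}V^{1/3}$ [6].

### 4.4 The Tree-Copy Algorithm for Cograph Models

A graph has no induced four-vertex path if and only if it can be built from single vertices by disjoint unions and complete joins [17]. A cograph model therefore has a binary tree whose leaves are the links. Write $E_v$ for the set of links below node $v$. An internal node is *parallel* if no link below one child conflicts with a link below the other, and *exclusive* if all such pairs conflict.

> **Algorithm 2: Tree-Copy** (inputs $W$ and $\varepsilon$)
>
> Each node $v$ has a nonempty admissible set $S_v(j)\subseteq E_v$. A leaf $e$ has the set $\{e\}$, and a parallel node has the union of its children's sets. An exclusive node stores its own set, initialized arbitrarily. Let $H=10n^2W/(\mu_0\zeta)$ and $w_e(j)=q_e(j)+H$. For $j=0,1,\dots$:
>
> 1. Activate $S_{\rm root}(j)$ throughout $I_j$.
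> 2. At the end of $I_j$, each exclusive node $v$ selects its child $u$ with probability
> $$\frac1{2\|\mathbf w(j)\|_1}\sum_{e\in E_u}w_e(j)\Big(\frac{A_e(j)}W+\zeta\Big)$$
> and sets $S_v(j+1)=S_u(j)$. If neither child is selected, $v$ keeps its set.

The two probabilities sum to at most $1$. The policy keeps no estimate of any rate.

**Theorem 4.** *Let $\mathcal M$ be a cograph model and $\varepsilon\in(0,1]$. Under Assumption 1, if $\varepsilon\ge16n^2W\nu/\mu_0^2$, then Tree-Copy strongly stabilizes every instance in $\mathcal C(W,\varepsilon)$.*

*Proof.* Quantities without a time index refer to window $j$, and $\|\cdot\|$ is the $\ell_1$-norm. Define the weighted service and weighted demand of a node by

$$\tau_v=\sum_{e\in S_v}w_e\bar\mu_e,\qquad f_v=\sum_{e\in E_v}w_e(\bar\lambda_e+\zeta).$$

Both are positive. Put

$$G=\sum_{v\text{ exclusive}}\ \sum_{u\text{ child of }v}f_u\ln\frac{\tau_u}{\tau_v},\qquad\Xi_j=\sum_{v\text{ exclusive}}\ln\frac{\|\mathbf w\|}{\tau_v}\ge0.$$

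The next lemma, proved in Appendix D, says that a shortfall in service forces an expected improvement of the stored sets.

**Lemma 6.** $G\ge f_{\rm root}-(1+\gamma_j/\mu_0)\,\tau_{\rm root}$.

With $\mathbf w$ and $\bar{\boldsymbol\mu}$ held fixed, Step 2 changes $\Xi$ by $-G/(2\|\mathbf w\|)$ in conditional expectation. From window $j$ to window $j+1$, each $\ln w_e$ changes by at most $W/H$, and each $\ln\bar\mu_e$ by at most $\gamma_j/\mu_0$. There are at most $n-1$ exclusive nodes, so

$$\mathbb E[\Xi_{j+1}-\Xi_j\mid\mathcal F_j]\le-\frac G{2\|\mathbf w\|}+(n-1)\Big(\frac{2W}H+\frac{\gamma_j}{\mu_0}\Big).$$

Also $\|\mathbf w(j+1)\|\le\|\mathbf w\|+nW\le2\|\mathbf w\|$. Since $\tau_v\ge\mu_0H$ always holds and $\ln s\le s$, we get $\Xi_{j+1}\le2n\|\mathbf w\|/(\mu_0H)$. The conditional expected increment of $2W\|\mathbf w(j)\|\Xi_j$ is therefore at most

$$-WG+W\|\mathbf w\|\Big(\frac{4nW}H+\frac{4n^2W}{\mu_0H}+\frac{2(n-1)\gamma_j}{\mu_0}\Big).$$

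The first two fractions sum to at most $5n^2W/(\mu_0H)=\zeta/2$.

By (2) and $q_e=w_e-H$, the conditional expected increment of $\frac12\|\mathbf q(j)\|_2^2$ is at most

$$nW^2/2+nWH+W\big(f_{\rm root}-\tau_{\rm root}-\zeta\|\mathbf w\|\big).$$

Let $\Phi_j=\frac12\|\mathbf q(j)\|_2^2+2W\|\mathbf w(j)\|\Xi_j$. Adding the two bounds and using Lemma 6 with $\tau_{\rm root}\le\|\mathbf w\|$, we obtain

$$\mathbb E[\Phi_{j+1}-\Phi_j]\le2nWH-\Big(\frac{W\zeta}2-\frac{2nW}{\mu_0}\gamma_j\Big)\mathbb E\|\mathbf w(j)\|.$$

Lemma 2 applies with $D=2nH$, $K=2nW/\mu_0$ and $U_0=nH$. ∎

## 5 Lower Bounds on the Capacity Loss

**Theorem 5.** *Let $0<\nu\le\nu_0$, and suppose that either*

*(a) $\mathcal M\ne\{0,1\}^E$ and $\varepsilon\le c\min\{W\nu,\nu^{1/3}\}$, or*

*(b) $\mathcal M$ is not a cograph model and $\varepsilon\le c\,(\nu/\ln(1/\nu))^{2/3}$.*

*Then every admissible policy fails to be mean rate stable on some instance in $\mathcal C(W,\varepsilon)$ with drift speed $\nu$ and $\Gamma=0$. This remains true if the policy observes the past capacities of all links.*

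*Proof.* We use sets $B\subseteq F\subseteq E$ and an integer $r$ such that

$$\mathbf x[F]\le r\quad\text{and}\quad\mathbf x[B]\le1\qquad\text{for all }\mathbf x\in\mathcal M.$$

We also use schedules $\mathbf x^i$ supported on $F$ with $\mathbf x^i[F]=r$, where $\mathbf x^0[B]=0$ and $\mathbf x^i[B]=1$ for $i\ge1$. There are two such configurations.

- If $F=\{e_0,e_1,\dots\}$ is a minimal inadmissible set, take $r=|F|-1$, $B=\{e_0\}$ and $\mathbf x^i=F\setminus\{e_i\}$.
- If $\mathcal M$ is given by a conflict graph with an induced path $1,2,3,4$, take $F=\{1,2,3,4\}$, $r=2$ and $B=\{2,3\}$, with $\mathbf x^0=\{1,4\}$, $\mathbf x^1=\{1,3\}$ and $\mathbf x^2=\{2,4\}$.

In case (a) we use the first configuration. In case (b), either some minimal inadmissible set has at least three links, or $\mathcal M$ is given by a conflict graph that contains such a path. Either way, $\mathbf x^2$ exists and

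$$x^1_e+x^2_e\ge1\qquad\text{for all }e\in F.\tag{5}$$

Before time $0$, we draw a random instance with

$$\mu_e(t)=\tfrac12-g(t)\mathbf 1\{e\in B\},\qquad|g(t)|\le\tfrac18 .$$

The reference $\mathbf y(t)$ is a mixture of the $\mathbf x^i$, and the inequality in Definition 1 holds with equality. Given the instance, all arrivals and capacities are independent Bernoulli variables. Let $\hat g(t)$ be the conditional mean of $g(t)$ given all arrivals and capacities before slot $t$, and put

$$\delta(t)=\mathbb E\big[-g(t)\,\mathbf y(t)[B]\big]-\mathbb E\big[\hat g(t)^-\big].$$

The following lemma is proved in Appendix E.

**Lemma 7.** *If $\liminf_T\frac1T\sum_{t<T}\delta(t)>\varepsilon n$, then each policy has $\limsup_TQ_T/T>0$ on some realization of the instance.*

A *tent* of half-length $L$ and height $\Delta$ is the sequence $\phi(i)=\frac\Delta L\min\{i,2L-i\}$ for $0\le i<2L$. Its average is $\Delta/2$.

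**Case (a), $W\le3$.** Let $g(t)=\pm\nu/2$ with independent fair signs. Take $\mathbf y(t)=\mathbf x^0$ if $g(t)>0$ and $\mathbf y(t)=\mathbf x^1$ otherwise, and set $\lambda_e=(1-\varepsilon)\mu_ey_e$. Then $\hat g(t)=0$ and $\delta(t)=\nu/4\ge W\nu/12$, so Lemma 7 applies.

**Case (a), $W\ge4$.** We adapt the block construction of [6]. Let $L=\min\{\lfloor W/4\rfloor,\lfloor\nu^{-2/3}/6\rfloor\}$ and $\Delta=\nu L$. Place $\lfloor W/(4L)\rfloor$ blocks of length $4L$ in each window, so that they cover at least half of it. On the remaining slots take $g=0$, $\mathbf y=\mathbf x^0$ and $\boldsymbol\lambda=(1-\varepsilon)\mathbf x^0/2$.

Each block has an independent fair sign $s$. Set $g=s\phi$ on its first half and $g=-s\phi$ on its second half. The reference uses $\mathbf x^0$ on the positive tent and $\mathbf x^1$ on the negative tent. Its total mean service to each link does not depend on $s$. We spread $1-\varepsilon$ times this total evenly over the block as mean arrivals, so the arrivals reveal nothing about $s$.

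Only the capacities of the one link in $B$ are informative. There are at most $4L$ of them in the block, with means in $[3/8,5/8]$ that differ by at most $2\Delta$ between the two signs. We use

$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}.\tag{6}$$

The total divergence is at most $69L\Delta^2\le1/2$. By Pinsker's inequality, the two laws are within total variation distance $1/2$. Hence $\mathbb E\hat g^-=\frac12\mathbb E|\hat g|\le\phi/4$.

Since $\mathbb E[-g\,\mathbf y[B]]=\phi/2$, the time average of $\delta$ is at least $\Delta/16$. As $\Delta\ge\min\{W\nu,\nu^{1/3}\}/12$, Lemma 7 applies.

**Case (b).** Here the traffic is correlated with the channel, but too weakly to be detected. Let $L$ be the largest integer for which $\Delta=\nu L/3$ satisfies

$$\kappa:=nL\Delta^2\le\frac1{20000\ln(1/\nu)}.$$

For small $\nu$ we have $\Delta=\Theta\big((\nu/\ln(1/\nu))^{1/3}\big)$. We may therefore assume $32\nu\le\Delta\le1/8$ and $\varepsilon\le1/8$.

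Divide time into blocks of length $2L$. Each block has an independent bit $h$ with $\mathbb P(h=1)=1/4$. Within the block, set

$$g=(2h-1)\phi,\qquad\mathbf y=(1-h\phi)\frac{\mathbf x^1+\mathbf x^2}2+h\phi\,\mathbf x^0,\qquad\lambda_e=(1-\varepsilon)\mu_ey_e.$$

Every realization has drift speed $\nu$ and lies in $\mathcal C(1,\varepsilon)\subseteq\mathcal C(W,\varepsilon)$. Since $\mathbf y[B]=1-h\phi$ and $\mathbb E\hat g^-=\mathbb E\hat g^+-\mathbb Eg$,

$$\delta=\mathbb E[gh\phi]-\mathbb E\hat g^+=\phi^2/4-\mathbb E\hat g^+.\tag{7}$$

The event $\hat g>0$ requires the log-likelihood ratio of $h=1$ against $h=0$ to exceed $\ln3>1$. Given $h$, this log-ratio is a sum of at most $4nL$ independent terms from the current block.

By (5), $y_e\ge7/16$ on $F$. So each informative variable has mean in $[1/8,5/8]$ under both hypotheses, and the two means differ by at most $3\Delta$. Each term is therefore at most $24\Delta$ in absolute value and, by (6), has mean at most $83\Delta^2$. The sum has mean at most $332\kappa\le1/2$ under either hypothesis. Hoeffding's inequality gives

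$$\mathbb P(\hat g>0)\le\exp\Big(-\frac1{18432\,\kappa}\Big)\le\nu.$$

Thus $\mathbb E\hat g^+\le\Delta\nu$. The average of $\phi^2$ is at least $\Delta^2/4$, so by (7) the time average of $\delta$ is at least $\Delta^2/16-\Delta\nu\ge\Delta^2/32$. Lemma 7 completes the proof. ∎

In case (b), each $\lambda_e$ with $e\in F$ is at least $1/8$ and changes by at most $2\nu/3$ per slot. So $\sqrt{\lambda_e}$ changes by at most $\nu$ per slot, and the exponent in Theorem 2 is also optimal for every non-cograph model.

## 6 Conclusion

We have determined how much capacity a wireless network loses when its link rates are unknown and keep drifting. For bounded windows the loss has exponent $1$ or $2/3$, depending on whether the interference is described by a cograph. The bandit exponent $1/3$ appears only for windows of length $\Omega(\nu^{-2/3})$.

A factor $\ln^{4/3}(1/\nu)$ remains between the bounds for non-cograph models, and we have not optimized the dependence on $n$ and $\mu_0$. Our policies take the window length and a target slack as inputs. They also rely on each queue being served by a single link, so the results do not cover dynamic routing.

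## Appendix

### A Proofs of Lemmas 1 and 2

**Lemma 1.** Any two values of $\mu_e$ on $I_j\cup I_{j+1}$ differ by at most $\gamma_j$. This proves the first claim. It also gives $\mu_e(t)\le(1+\gamma_j/\mu_0)\bar\mu_e(j)$ on $I_j$. Hence (1) holds with

$$\mathbf y^j=\frac{1-\varepsilon}W\sum_{t\in I_j}\mathbf y(t)+\frac\varepsilon n\mathbf 1\in\mathcal P.$$

For $t=jW+i$ we have $|Q_e(t)-q_e(j)|\le i$ and $|a_e(t)-b_e(t)|\le1$. Therefore

$$Q_e(t+1)^2-Q_e(t)^2\le2q_e(j)\big(a_e(t)-b_e(t)\big)+2i+1.$$

Summing over $0\le i<W$ and over $e$ gives (2). ∎

**Lemma 2.** By Assumption 1, the numbers $\xi_j=\gamma_j-2W\nu$ sum to at most $2\Gamma$ over any run of consecutive indices. For $s\ge0$, let $k(s)$ be the number of maximal runs in $\{j<J:U_j>s\}$. Each run begins at $j=0$ or at an upcrossing of $s$, so

$$\int_0^\infty k(s)\,ds=U_0+\sum_{0<j<J}(U_j-U_{j-1})^+\le U_0+nWJ.$$

It follows that

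$$\sum_{j<J}U_j\xi_j=\int_0^\infty\sum_{j<J:\,U_j>s}\xi_j\,ds\le2\Gamma(U_0+nWJ).$$

Summing the hypothesis over $j<J$ and using $2KW\nu\le W\zeta/4$ gives

$$\frac{W\zeta}4\sum_{j<J}U_j\le\mathbb E\Phi_0+WDJ+2K\Gamma(U_0+nWJ).$$

Divide by $J$, let $J\to\infty$, and use $Q_t\le U_j+nW$ for $t\in I_j$. ∎

### B Proof of Lemma 3

Fix a window and its initial queue vector $\mathbf q$. Let $\sigma_t=\max_{\mathbf x\in\mathcal M}\sum_eq_e\mu_e(t)x_e$, so that $\sigma_t\ge\mu_0\|\mathbf q\|_1/n$. Definition 1 gives

$$\sum_{t\in I_j}\sum_eq_e\lambda_e(t)\le\sum_{t\in I_j}\sigma_t-W\zeta\|\mathbf q\|_1.\tag{8}$$

An idealized policy can attain $\sigma_t$ in each slot. By (2), (8) and summation over windows, it is strongly stable for every $\varepsilon>0$.

For an admissible policy we use Exp3. With $M$ arms, $L$ rounds and any fixed sequence of rewards in $[0,1]$, suitably tuned Exp3 has expected regret at most $3\sqrt{LM\ln M}$ against the best arm [18, Corollary 3.2].

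Let $M=|\mathcal M|$ and $L=\lceil36M\ln M/\zeta^2\rceil$. Since $\mathcal C(W,\varepsilon)\subseteq\mathcal C(WL,\varepsilon)$, we may assume that $L$ divides $W$. Restart Exp3 every $L$ slots, with rewards $\sum_eq_e\theta_e(t)x_e/\|\mathbf q\|_1$. If $\mathbf q=\mathbf 0$, act arbitrarily.

In a block with variation $g$, the schedule that is best in the first slot is within $2g\|\mathbf q\|_1$ of $\sigma_t$ in every slot. Given $\mathcal F_j$, the expected weighted service in the window is therefore at least

$$\sum_{t\in I_j}\sigma_t-\big(W\zeta/2+2L\gamma_j\big)\|\mathbf q\|_1.$$

By (2) and (8), the hypothesis of Lemma 2 holds with $\Phi_j=\frac12\|\mathbf q(j)\|_2^2$, $D=nW/2$ and $K=2L$. The condition $\zeta\ge16L\nu$ holds when $\varepsilon\ge C\nu^{1/3}$. ∎

### C Proofs of Lemmas 4 and 5

Fix $j$ and omit it where no confusion can arise.

**Lemma 4.** The point $\mathbf y=\mathbf y^j$ of Lemma 1 is feasible in Step 3. So on every sample path,

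$$\sum_eq_eY_e\le\sum_eq_e\ln\big(\bar\mu_e^{-A_e}Z_e(y_e)\big).$$

For $s>0$ and $a\in[0,1]$, convexity gives $s^a\le1+a(s-1)$. Independence across slots then yields

$$\mathbb E[s^{A_e}\mid\mathcal F_j]\le\exp\big(W\bar\lambda_e(s-1)\big).$$

Apply this with $s=m/\bar\mu_e$. Since $p_{e,j}$ is $\mathcal F_j$-measurable and $\mathbf y$ is deterministic,

$$\mathbb E\big[\bar\mu_e^{-A_e}Z_e(y_e)\mid\mathcal F_j\big]\le e^{-W\bar\lambda_e}\sum_{m\in\mathcal G}p_{e,j}(m)\exp\Big(Wm\Big(\frac{\bar\lambda_e}{\bar\mu_e}-y_e\Big)\Big).$$

By (1), $y_e\le1$ and $\mu_0\le m\le1$, we have $m(\bar\lambda_e/\bar\mu_e-y_e)\le-\zeta+\gamma_j/\mu_0$. Jensen's inequality for the logarithm finishes the proof, because $\mathbf q$ is $\mathcal F_j$-measurable. ∎

**Lemma 5.** Fix $e$. Let $\psi_j$ be the piecewise linear function on $[\mu_0,1]$ that equals $-\ln p_{e,j}$ on $\mathcal G$, and set $\Psi_e(j)=\psi_j(\bar\mu_e(j))$.

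Every probability is at least $1/(N^2(N+1))\ge N^{-4}$, so $0\le\psi_j\le4\ln N$. The grid spacing lies in $[3/(4N),1/N]$. Hence $\psi_j$ is Lipschitz with constant $6N\ln N$.

For $m\in\mathcal G$, Step 4 and $-\ln(1-N^{-2})\le2N^{-2}$ give

$$\psi_{j+1}(m)-\psi_j(m)\le Wmz_e-A_e\ln m+\ln Z_e(z_e)+2N^{-2}.$$

Interpolate this inequality linearly between grid points. The only nonlinear term on the right is $-A_e\ln m$, whose second derivative is at most $W/\mu_0^2$. Its interpolant therefore exceeds it by at most $W/(8\mu_0^2N^2)$. Since $\mu_0\le1/4$, we also have $2N^{-2}\le W/(8\mu_0^2N^2)$. Evaluating at $m=\bar\mu_e(j)$ gives

$$\psi_{j+1}(\bar\mu_e(j))-\Psi_e(j)\le W\bar\mu_e(j)z_e+Y_e+\frac W{4\mu_0^2N^2}.$$

Replacing $\bar\mu_e(j)$ by $\bar\mu_e(j+1)$ in the first term costs at most $6N(\ln N)\gamma_j$. ∎

### D Proof of Lemma 6

At a leaf $e$, let $d_e=(\bar\lambda_e+\zeta)/\bar\mu_e$. At an internal node $v$, let $d_v$ be the sum of the children's values if $v$ is exclusive, and their maximum if $v$ is parallel. Then $d_{\rm root}$ is the sum of $d_e$ over a set of mutually conflicting links. Every point of $\mathcal P$ has mass at most $1$ on such a set. Since $\zeta/\bar\mu_e\le\varepsilon/n$, inequality (1) gives $d_{\rm root}\le1+\gamma_j/\mu_0$.

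Let $G_v$ be the part of $G$ contributed by the exclusive nodes in the subtree of $v$, including $v$ itself. We show by induction that

$$G_v\ge f_v\ln\frac{f_v}{d_v\tau_v}.$$

At a leaf both sides vanish. At a parallel node with children $u$, we have $\tau_v=\sum_u\tau_u$, and the log-sum inequality gives

$$G_v\ge\sum_uf_u\ln\frac{f_u}{d_u\tau_u}\ge f_v\ln\frac{f_v}{\sum_ud_u\tau_u}\ge f_v\ln\frac{f_v}{d_v\tau_v}.$$

At an exclusive node, the same inequality gives

$$G_v\ge\sum_uf_u\Big(\ln\frac{f_u}{d_u\tau_u}+\ln\frac{\tau_u}{\tau_v}\Big)=\sum_uf_u\ln\frac{f_u}{d_u\tau_v}\ge f_v\ln\frac{f_v}{d_v\tau_v}.$$

Finally, $\ln s\ge1-1/s$ at the root gives $G\ge f_{\rm root}-d_{\rm root}\tau_{\rm root}$. ∎

### E Proof of Lemma 7

Let $T$ be a multiple of $W$, and take expectations over the random instance as well. Since $\mathbf y(t)[F]=r$, the expected arrivals before slot $T$ are

$$(1-\varepsilon)\sum_{t<T}\mathbb E\Big[\frac r2-g(t)\,\mathbf y(t)[B]\Big]\ge\sum_{t<T}\Big(\frac r2+\mathbb E\big[-g(t)\,\mathbf y(t)[B]\big]-\varepsilon n\Big).$$

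All of these arrivals go to links in $F$.

The schedule $\mathbf x(t)$ is a function of past observations and independent randomness. The expected service offered to $F$ in slot $t$ is therefore

$$\mathbb E\Big[\tfrac12\mathbf x(t)[F]-\hat g(t)\,\mathbf x(t)[B]\Big]\le\frac r2+\mathbb E\big[\hat g(t)^-\big].$$

Each queue is at least its total arrivals minus its total offered service. So the average of $Q_T/T$ over instances is at least $\frac1T\sum_{t<T}\delta(t)-\varepsilon n$. Since $Q_T/T\le n$, the reverse Fatou lemma shows that $\limsup_TQ_T/T$ has positive mean over instances. It is therefore positive for some instance. ∎
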